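# Innovation or Context: A Dichotomy for the Token Dynamics of Deep Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a one-channel Mamba model, the sign of the input-output matrix decides whether tokens vanish or diverge (Vo et al., 2025). Normalizing the tokens rules out both outcomes, and it has been unclear what the sign controls in a wide, normalized model with a long context. We answer this for stationary prompts and independent random layers, with input-dependent gates of arbitrary strength. We first derive a continuous-depth limit, with an error bound independent of prompt length and state size. We then prove a dichotomy for this limit. If the mean trace of the input-output matrix is negative, each token converges to its *innovation*, the normalized error of its best linear prediction from the entire past. If it is positive, the innovation disappears and each token approaches the span of its predecessors. The input need only be neither white nor perfectly predictable. We also obtain sharp rates. On long-memory fractional noise, the squared distance to the innovation at depth $t$ is $\Theta(1/\ln t)$ for the negative sign. For the positive sign, each token becomes an average of inputs lying $\Theta(t)$ positions back.

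## 1 Introduction

Selective state space models such as Mamba (Gu & Dao, 2024) process a sequence in linear time, using a recurrence whose coefficients depend on the input. A single layer is easy to describe. Much less is known about what a deep stack of layers computes.

Vo et al. (2025) approached this question by treating depth as time. For one channel, they proved that tokens tend to zero when the input-output matrix is negative and to infinity when it is positive. They also found that negative eigenvalues worsen the perplexity of a language model. However, their simulations show that tokens need not vanish once normalization is present. The norm of a token therefore cannot be the whole explanation. We show that the sign decides *which part of the input a token retains*.

### 1.1 Background: Mamba

Equip $\mathbb R^D$ with $\langle x,y\rangle=x^\top y/D$, so that $\|\cdot\|$ is the root mean square norm. In hidden attention form (Ali et al., 2024), an S6 layer acts on a prompt $\mathbf x=(x_1,\dots,x_L)$ by

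$$
\mathrm{S6}(\mathbf x)_{dl}=\sum_{j\le l}(x_l^\top Mx_j)\,W_{dlj}\,x_{dj},\qquad
W_{dlj}=\Delta_d(x_j)\exp\Big(-a_d\sum_{i=j+1}^l\Delta_d(x_i)\Big). \tag{1}
$$

Here $\Delta_d(u)=\operatorname{softplus}(b_d+S_{\Delta,d}u)$ is the gate of channel $d$, and $a_d>0$ is its decay rate. The *input-output matrix* is $M=S_C^\top S_B$, where $S_B,S_C\in\mathbb R^{N\times D}$ and $N$ is the state size.

We stack these layers with a residual step $h\in(0,1]$ and normalization $\mathcal N(x)=x/\|x\|$, where $\mathcal N(0)$ is a fixed unit vector:

$$
X_l^{p+1}=\mathcal N\big(X_l^p+h\,\mathrm{S6}_p(\mathbf X^p)_l\big),\qquad p=0,1,2,\dots \tag{2}
$$

### 1.2 Contribution

We make three contributions.

1. For independent layers and stationary prompts, we reduce (2) to a closed equation for a causal filter. Selectivity survives in the limit, and the approximation is uniform in $L$ and $N$ (Theorem 3.2).
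2. We prove that the sign of $\mu=\mathbb E\operatorname{tr}M$ selects one of the two orthogonal components of a token: its innovation, or its component in the span of the past (Theorem 4.1). No smallness, mixing or spectral regularity is assumed. In particular, an untrained network with $\mu<0$ solves the Kolmogorov–Wiener prediction problem in context, even with $N=1$.
3. We find the depth scales of both scenarios (Theorems 4.2 and 4.3). Without normalization, we identify the leading term of the vanishing tokens: it is $t^{-1/2}$ times an explicit multiple of the innovation (Theorem 4.4).

**Organization of the paper.** Section 2 reviews earlier work and Section 3 sets up the dynamics. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the appendices.

**Notations.** Bold letters denote sequences of tokens. The positive constants $c,C$ may change from line to line and never depend on depth, lag or position. We write $f\asymp g$ for $cg\le f\le Cg$. Integrals with no stated measure or domain are over $[-\pi,\pi]$ against $d\theta/2\pi$.

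## 2 Related Work

The particle view of depth was developed for attention by Geshkovski et al. (2023) and Karagodin et al. (2024), and for Mamba by Vo et al. (2025). The closest later work is Nguyen et al. (2026). For normalized dynamics in any dimension, they prove that almost every prompt is attracted to plus or minus its first token. They assume one gate shared by all channels, a symmetric input-output matrix satisfying a positivity condition, and tied or convergent weights. Cheng et al. (2027) give finite-depth attraction bounds under related positivity conditions. Chang et al. (2026) take a continuum limit in position with gates frozen across depth.

The attraction results propagate information forward from the first token. We study the complementary regime of positions so far into the prompt that the first token has no influence. There is then no starting point for an induction, and the limits are different.

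Random layers are standard in signal propagation theory (Poole et al., 2016; for linear recurrences, Seleznova, 2026). Our averaging step follows the usual stochastic approximation argument (Kushner & Yin, 2003).

Whitening by negative feedback of correlations is also an old idea. It underlies the self-whitening filters of Douglas et al. (1999), and is related to the spectral factorization method of Wilson (1969). Von Oswald et al. (2023) observed that linear attention can precondition its input in a similar way. The difficulty here is that the feedback weights are produced by the gates from the evolving signal, at infinitely many lags. The main new tool is an inequality that controls these weights across two depths (Lemma B.2).

## 3 Averaged Selective State Space Dynamics

### 3.1 Background: Stationary Prompts and Innovations

Let $(\xi_l)_{l\in\mathbb Z}$ be unit vectors in a real Hilbert space such that $\langle\xi_l,\xi_{l-k}\rangle$ depends only on $k$. The main example is a weakly stationary process viewed in $L^2$. Its spectral measure is the even probability measure $\nu$ with $\langle\xi_l,\xi_{l-k}\rangle=\int\cos k\theta\,d\nu$.

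Let $\mathcal H_{l-1}$ be the closed span of $\{\xi_j:j<l\}$, and write

$$
\xi_l=\hat\xi_l+\sqrt{V_0}\,e_l,\qquad \hat\xi_l\in\mathcal H_{l-1},\quad e_l\perp\mathcal H_{l-1},\quad\|e_l\|=1 .
$$

Then $\hat\xi_l$ is the best linear prediction of $\xi_l$, and $e_l$ is the *innovation*. The Szegő–Kolmogorov formula states that $V_0=\exp\int\ln f$, where $f$ is the density of the absolutely continuous part of $\nu$ (Brockwell & Davis, 1991, §5.8).

**Throughout, we assume $0<V_0<1$.** This excludes only perfectly predictable sequences and *white* (orthonormal) sequences.

### 3.2 Continuous-time Limit with Independent Layers

The layers in (2) are i.i.d., are independent of the prompt, and satisfy two assumptions.

**(A1)** For each $d$, the row $S_{\Delta,d}$ is centered Gaussian with covariance $\sigma^2 I/D$, for an arbitrary $\sigma\ge0$. It is independent of $(a_d,b_d)$, whose law does not depend on $d$ and has compact support in $(0,\infty)\times\mathbb R$.

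**(A2)** The matrix $M$ is independent of the gates and decay rates. It satisfies $\mathbb EM=\mu I/D$, and $\mathbb E|x^\top My|^4\le C_M$ for unit $x,y$.

Channels may depend on each other arbitrarily, so separate gates and gates shared within heads are both covered. For an example of (A2), give $S_B$ independent centered Gaussian entries of variance $1/D$ and set $S_C=\operatorname{diag}(\epsilon_1,\dots,\epsilon_N)S_B$. Then $\mu=\sum\epsilon_i$, and $C_M$ depends only on $\sum|\epsilon_i|$. The signs of the $\epsilon_i$ give analogues of the positive, negative and mixed models trained by Vo et al.

For tokens in any Hilbert space, let $(g_i)$ be centered Gaussian with covariances $\sigma^2\langle x_i,x_j\rangle$. Let $(a,b)$ be an independent copy of $(a_d,b_d)$, and put $\Delta(g)=\operatorname{softplus}(b+g)$. The mean of $W_{dlj}$ is the *mask*

$$
\Lambda_{lj}(\mathbf x)=\mathbb E\Big[\Delta(g_j)\exp\Big(-a\sum_{i=j+1}^l\Delta(g_i)\Big)\Big].
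$$

Averaging (1) and projecting onto the tangent space of the sphere gives

$$
\dot x_l=F_l(\mathbf x):=\mu\sum_{j<l}\Lambda_{lj}(\mathbf x)\langle x_l,x_j\rangle\big(x_j-\langle x_l,x_j\rangle x_l\big),\qquad x_l(0)=\xi_l,\quad l\in\mathbb Z. \tag{3}
$$

Let $B\xi_l=\xi_{l-1}$ be the backshift. For real $\gamma=(\gamma_k)_{k\ge1}\in\ell^1$, define

$$
\gamma(B)=\sum_{k\ge1}\gamma_kB^k,\qquad u_\gamma(\theta)=2\sum_{k\ge1}\gamma_k\cos k\theta,\qquad Z(\gamma)=\int e^{u_\gamma}d\nu,\qquad J(\gamma)=\ln\frac{Z(\gamma)}{V_0}.
$$

**Proposition 3.1 (Filter equation).** *System (3) has a unique global solution among sequences of unit vectors. It is given by*

$$
x_l(t)=\frac{e^{\gamma(t)(B)}\xi_l}{\sqrt{Z(\gamma(t))}},\qquad \dot\gamma_k=\mu\lambda_kr_k,\qquad\gamma(0)=0, \tag{4}
$$

*where $r_k=\langle x_l,x_{l-k}\rangle$ and $\lambda_k=\Lambda_{l,l-k}(\mathbf x)$. The closed span of $\{x_j(t):j<l\}$ is $\mathcal H_{l-1}$ at every depth. Put*

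$$
V(t)=\operatorname{dist}(x_l(t),\mathcal H_{l-1})^2,\qquad \mathcal E(t)=-\ln V(t),\qquad Y(t)=\sum_{k\ge1}\lambda_kr_k^2 .
$$

*Then*

$$
\langle x_l(t),e_l\rangle=\sqrt{V(t)},\qquad \mathcal E(t)=J(\gamma(t)),\qquad \dot{\mathcal E}=2\mu Y. \tag{5}
$$

To relate (3) to the finite network, take $\xi$ to be a real process with $\sup_l\mathbb E\xi_l^4<\infty$, and place independent copies of it in the $D$ channels. For $z$ in the closed span of $\xi$, let $\vec z\in\mathbb R^D$ be the vector of the corresponding copies of $z$.

**Theorem 3.2 (Length-uniform limit).** *Start (2) from $X_l^0=\mathcal N(\vec\xi_l)$. For $1\le l\le L$ and $ph\le T$,*

$$
\big(\mathbb E\|X_l^p-\vec x_l(ph)\|^2\big)^{1/2}\le C_T\big(\sqrt h+D^{-1/2}+l^{-1}\big).
$$

*The constant $C_T$ depends only on $T$, $\sigma$, $C_M$, the law of $(a,b)$, and the fourth moment bound.*

Both results are proved in Appendix A.

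## 4 Dynamical Properties of Tokens in a Long Context

### 4.1 The Innovation and Context Scenarios

The number $V(t)$ is the share of a token that its context does not explain. Our main theorem says that depth drives this share to one of its two extremes.

**Theorem 4.1 (Dichotomy).** *For every $\sigma\ge0$ and every stationary input with $0<V_0<1$, the solution of (3) satisfies the following.*

1. *If $\mu<0$, then $V(t)$ increases to $1$, and $x_l(t)\to e_l$ in norm, uniformly in $l$.*
2. *If $\mu>0$, then $V(t)$ decreases to $0$.*

The proof is in Appendix B. Table 1 summarizes this theorem and the results below.

| Parameter | Scenario | What a token keeps | Rate for fractional noise | Without normalization |
|---|---|---|---|---|
| $\mu<0$ | Innovation | Only $e_l$ | $1-V\asymp1/\ln t$ | Decay as $t^{-1/2}$ |
| $\mu>0$ | Context | Only a vector in $\mathcal H_{l-1}$ | $V=e^{-\Theta(t)}$ | Finite-time blow-up |

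*Table 1: The two scenarios.*

Monotonicity is immediate from (5), but it does not identify the limit. Even if all correlations tend to zero, the tokens need not approach $e_l$. Applying any causal all-pass filter to $(e_l)$ gives another white sequence, and dependence could also escape to ever larger lags.

For $\sigma=0$ the mask is constant. Then (4) is a gradient flow of the convex function $J$ in a fixed metric, and a classical convexity argument applies. For $\sigma>0$ the metric changes without a uniform bound: $\lambda_k$ decays geometrically for white tokens, but more slowly than any geometric sequence for aligned tokens.

We handle this by following a *front*, the lag up to which the prompt is nearly white. Below the front, masks at different depths are comparable. Beyond it, Bessel's inequality bounds the remaining contribution by the dissipation $Y$.

**Remark 1 (Finite networks).** Let $\mu<0$ and $\varepsilon>0$. By Theorems 3.2 and 4.1, there are $T,h_0,D_0,l_0$ such that

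$$
\mathbb E\big\|X_l^{\lfloor T/h\rfloor}-\vec e_l\big\|^2\le\varepsilon\qquad\text{for all }h\le h_0,\ D\ge D_0,\ l_0\le l\le L .
$$

The weights carry no information about $\nu$. Nevertheless, the network computes the normalized optimal prediction error, including for long-memory inputs.

**Remark 2 (Why a negative sign can hurt).** For centered Gaussian inputs, $e_l$ is independent of all earlier tokens. A negative sign thus removes the context from each representation, and normalization does not prevent this. This is a possible mechanism behind the perplexity gap reported by Vo et al. We do not prove a statement about trained models.

### 4.2 Innovation Scenario: $\mu<0$

Define

$$
\mathcal E_n^*=\inf\{J(\eta):\eta_k=0\text{ for all }k>n\}.
$$

This is the excess logarithmic prediction error of the best exponential model of order $n$ (Bloomfield, 1973). The next theorem shows that, on polynomial scales, depth $t$ is worth an order $n\asymp\ln t$, whatever the strength of the gates.

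**Theorem 4.2 (Sharp rate).** *Let $\mu<0$ and $\beta>0$.*

1. *If $\mathcal E_n^*\le Cn^{-\beta}$ for all $n$, then $\|x_l(t)-e_l\|^2\le C'(\ln t)^{-\beta}$ for large $t$.*
2. *If $\mathcal E_n^*\ge cn^{-\beta}$ for all $n$, then $\|x_l(t)-e_l\|^2\ge c'(\ln t)^{-\beta}$ for large $t$.*
3. *For fractional noise, whose spectral density is proportional to $|1-e^{i\theta}|^{-2\delta}$ with $0<\delta<\frac12$, we have $\|x_l(t)-e_l\|^2\asymp1/\ln t$.*

The proof is in Appendix C. The logarithm appears because the mask of a nearly white prompt is nearly geometric, so adjusting lag $n$ takes depth exponential in $n$.

### 4.3 Context Scenario: $\mu>0$

For positively correlated inputs, including fractional noise, we can say which part of the context survives. Let $g$ be a single centered Gaussian variable of variance $\sigma^2$, and put

$$
\lambda_k^\infty=\mathbb E\big[\Delta(g)e^{-ak\Delta(g)}\big],\qquad v=\mu\sum_{k\ge1}k\lambda_k^\infty,\qquad\kappa=\mu\sum_{k\ge1}k^2\lambda_k^\infty .
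$$

**Theorem 4.3 (Transport and smoothing).** *Let $\mu>0$. Suppose that $r_k(0)\ge0$ for all $k$ and that $r_1(0)>0$.*

1. *For each $k$, $r_k(t)\to1$. Moreover, $\mathcal E(t)/t\to2\mu\sum_{k\ge1}\lambda_k^\infty$.*
2. *The token $x_l(t)$ is a positive multiple of $\sum_{j\ge0}\mathbb P(A_t=j)\,\xi_{l-j}$. Here $A_t$ is a compound Poisson variable with $\mathbb EA_t\sim vt$ and $\operatorname{Var}A_t\sim\kappa t$.*
3. *Suppose also that near $0$, $\nu$ has a density asymptotic to a positive multiple of $|\theta|^{-2\delta}$, with $0\le\delta<\frac12$. Then for $y\ge0$,*
$$
r_{\lfloor y\sqrt t\rfloor}(t)\longrightarrow\frac{\int_{\mathbb R}\cos(y\omega)|\omega|^{-2\delta}e^{-\kappa\omega^2}d\omega}{\int_{\mathbb R}|\omega|^{-2\delta}e^{-\kappa\omega^2}d\omega}.
$$
*For $\delta=0$, the limit is $e^{-y^2/(4\kappa)}$.*

The proof is in Appendix D. A token reads a window of width about $\sqrt t$, centered about $vt$ positions behind it. Alignment is local, and extends over about $\sqrt t$ positions.

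### 4.4 Other Placements of the Normalization

Averaging the unnormalized system of Vo et al. under (A1) and (A2) gives

$$
\dot z_l=\mu\sum_{j\le l}\Lambda_{lj}(\mathbf z)\langle z_l,z_j\rangle z_j,\qquad z_l(0)=\xi_l. \tag{6}
$$

In the *pre-normalized* version, the right side is evaluated at $(z_j/\|z_j\|)_j$. In both cases we consider the stationary solution.

**Theorem 4.4 (Other normalizations).** *Put $\bar\Delta=\mathbb E\operatorname{softplus}(b)$.*

1. *In (6), the tokens blow up in finite time if $\mu>0$. If $\mu<0$, then $\sqrt{2|\mu|\bar\Delta t}\;z_l(t)\to e_l$.*
2. *In the pre-normalized version, Theorem 4.1 holds for the directions $z_l/\|z_l\|$. For $\mu<0$, the limit is reached at a finite depth, where the norms vanish.*

The proof is in Appendix E.

**Remark 3 (Trace versus eigenvalues).** Vo et al. conjectured that, for tied weights, one positive eigenvalue of the symmetric part of $M$ forces divergence. In the averaged dynamics, the mean trace decides instead. With $(\epsilon_1,\epsilon_2)=(1,-2)$ in the example of Section 3.2, every layer has a positive eigenvalue, yet the solution of (6) tends to zero.

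## 5 Concluding Remarks

In a wide model with a long stationary context, the sign of the mean trace of the input-output matrix separates new information from old. A negative sign extracts the innovation, and a positive sign removes it. This holds for gates of any strength, with normalization before or after the residual update.

The analysis has several limitations. The layers are independent and isotropic in mean, which models initialization and not training. As in Vo et al., convolutions and output projections are omitted. The constant $C_T$ grows with $T$, so width and position must be large relative to depth. Finally, the convexity of $J$ relies on stationarity, and we do not know whether Theorem 4.1 extends to nonstationary prompts with an infinite past.

---

## Appendix A: The Continuous-time Limit

### A.1 Estimates on the Mask

Let $G=(G_{ij})_{0\le i,j\le k}$ be positive semidefinite with diagonal entries at most $1$. Let $g$ be centered Gaussian with covariance $\sigma^2G$, and set

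$$
W=\Delta(g_0)\exp\Big(-a\sum_{i=1}^k\Delta(g_i)\Big),\qquad\Lambda(G)=\mathbb EW .
$$

**Lemma A.1.** *The following hold with constants independent of $k$.*

*(i) For two such matrices, $|\ln\Lambda(G)-\ln\Lambda(G')|\le C\sum_{i,j}|G_{ij}-G'_{ij}|$.*

*(ii) If $1\le m\le k$ and $\sum_{i,j=1}^kG_{ij}\le12k^2/m$, then $\Lambda(G)\le\|W\|_{L^4}\le Ce^{-cm\ln^2(k/m)}$. The hypothesis always holds for $m=1$.*

*Proof.* (i) Softplus satisfies $0<\Delta''\le\Delta'\le\min(1,\Delta)$. Hence $|\partial_i\partial_jW|\le(1+a)^2W$. Along $G_s=sG+(1-s)G'$, the Gaussian interpolation formula (Price, 1958) gives

$$
\frac d{ds}\Lambda(G_s)=\frac{\sigma^2}2\sum_{i,j}(G_{ij}-G'_{ij})\,\mathbb E\,\partial_i\partial_jW .
$$

Divide by $\Lambda(G_s)$ and integrate.

(ii) The mean $\bar g=k^{-1}\sum_{i=1}^kg_i$ has variance at most $12\sigma^2/m$. By convexity, $W\le\Delta(g_0)e^{-ak\Delta(\bar g)}$. Put $u=\frac12\ln(k/m)$. On the event $\bar g\ge-u$,

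$$
ak\Delta(\bar g)\ge cke^{-u}=cm\sqrt{k/m}\ge c'm\ln^2(k/m).
$$

The complementary event has probability at most $e^{-mu^2/(24\sigma^2)}$, and is null if $\sigma=0$. Now use $\|W\|_{L^4}\le\|\Delta(g_0)\|_{L^8}\|e^{-ak\Delta(\bar g)}\|_{L^8}$. ∎

Since $|\Lambda-\Lambda'|\le\max(\Lambda,\Lambda')|\ln\Lambda-\ln\Lambda'|$, the lemma gives, for $k\ge1$,

$$
\Lambda(G)\le Ce^{-c\ln^2k},\qquad|\Lambda(G)-\Lambda(G')|\le Ce^{-c\ln^2k}\sum_{i,j}|G_{ij}-G'_{ij}|. \tag{7}
$$

The factor $e^{-c\ln^2k}$ decays faster than every power of $k$. So for sequences in the unit ball of any Hilbert space, $F_l$ is bounded and

$$
\|F_l(\mathbf x)-F_l(\mathbf y)\|\le C\sum_{k\ge0}(1+k)^{-3}\|x_{l-k}-y_{l-k}\|. \tag{8}
$$

### A.2 Proof of Proposition 3.1

For $\gamma\in\ell^1$, the vectors $Z(\gamma)^{-1/2}e^{\gamma(B)}\xi_l$ form a stationary unit sequence with spectral measure $e^{u_\gamma}\nu/Z(\gamma)$. Its correlations are

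$$
r_k=\frac1{Z(\gamma)}\int\cos k\theta\,e^{u_\gamma}d\nu=\tfrac12\,\partial_kJ(\gamma). \tag{9}
$$

Each $\partial_jr_k$ is twice a covariance of two cosines, so $|\partial_jr_k|\le2$. By (7), the vector field $(\mu\lambda_kr_k)_k$ is bounded and Lipschitz on $\ell^1$. The equation for $\gamma$ therefore has a unique global solution.

Along this solution, (9) gives $\frac d{dt}\ln Z=2\mu Y$. Differentiating the formula for $x_l$ in (4) gives

$$
\dot x_l=\mu\sum_{k\ge1}\lambda_kr_kx_{l-k}-\mu Yx_l=F_l(\mathbf x).
$$

Uniqueness for (3) follows from (8) and Gronwall's inequality for the supremum over $l$.

Both $e^{\gamma(B)}$ and $e^{-\gamma(B)}$ are absolutely convergent power series in $B$ with constant term $1$. Hence the past spaces are unchanged, and the component of $x_l(t)$ orthogonal to $\mathcal H_{l-1}$ is $\sqrt{V_0/Z}\,e_l$. This proves (5). ∎

### A.3 Proof of Theorem 3.2

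Write $|U|_2=(\mathbb E\|U\|^2)^{1/2}$. Set $X_l^p=0$ for $l\le0$; these tokens contribute nothing to (1) or to $F$.

*Step 1: one layer.* Fix unit tokens $x_1,\dots,x_L$. The $j$-th summand of $\mathrm{S6}(\mathbf x)_l$ has norm

$$
|x_l^\top Mx_j|\Big(\frac1D\sum_dx_{dj}^2W_{dlj}^2\Big)^{1/2}.
$$

The weights $x_{dj}^2/D$ sum to one. By Jensen's inequality and (A2), the fourth moment of this norm is at most $C_M\max_d\mathbb EW_{dlj}^4$. Lemma A.1(ii) and Minkowski's inequality give $\mathbb E\|\mathrm{S6}(\mathbf x)_l\|^4\le C$.

For unit $x$ and any $z$,

$$
\big\|\mathcal N(x+z)-x-(z-\langle z,x\rangle x)\big\|\le C\|z\|^2 .
$$

This follows from Taylor's theorem if $\|z\|\le\frac12$, and from the triangle inequality otherwise. By (A1) and (A2), the tangential part of $\mathrm{S6}(\mathbf x)_l$ has mean $F_l(\mathbf x)$. Thus, for $l\ge1$,

$$
X_l^{p+1}=X_l^p+hF_l(\mathbf X^p)+h\zeta_l^p+\rho_l^p, \tag{10}
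$$

where $(\zeta_l^p)_p$ are martingale differences, $|\zeta_l^p|_2\le C$, and $|\rho_l^p|_2\le Ch^2$. Summed over at most $T/h$ layers, the last two terms contribute at most $C_T\sqrt h$ in $|\cdot|_2$.

*Step 2: finite width.* Put $y_l(t)=\vec x_l(t)$. Then

$$
\dot y_l=\mu\sum_{k\ge1}\lambda_kr_k(y_{l-k}-r_ky_l),\qquad|\dot y_l|_2\le C .
$$

For $t\le T$, the filter in (4) has $\ell^1$ norm at most $C_T$, so $\|x_l(t)\|_{L^4}\le C_T$. By independence of the channels, the errors $d_{ij}=|\langle y_i,y_j\rangle-r_{|i-j|}|$ have $L^2$ norm at most $C_TD^{-1/2}$.

Let $\Pi y=y/\max(1,\|y\|)$ be the projection onto the unit ball. Then

$$
\|y_i-\Pi y_i\|\le d_{ii},\qquad|\langle\Pi y_i,\Pi y_j\rangle-r_{|i-j|}|\le d_{ij}+d_{ii}+d_{jj}.
$$

Together with (7), this gives $|\dot y_l-F_l(\Pi\mathbf y)|_2\le C_TD^{-1/2}$. Also $\|X_l^0-y_l(0)\|\le d_{ll}(0)$ for $l\ge1$.

*Step 3: comparison.* Let $\varepsilon_l^p=|X_l^p-y_l(ph)|_2$, which equals $1$ for $l\le0$. The map $\Pi$ is $1$-Lipschitz and fixes $X_l^p$. By (8), freezing $F_l(\Pi\mathbf y)$ over one time step costs at most $Ch^2$. So (8), (10) and Step 2 give, for $l\ge1$,

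$$
\varepsilon_l^p\le C_T(\sqrt h+D^{-1/2})+Ch\sum_{p'<p}\sum_{k\ge0}(1+k)^{-3}\varepsilon_{l-k}^{p'} .
$$

The weight $\omega_l=\sqrt h+D^{-1/2}+1/\max(l,1)$ satisfies $\omega_{l-k}\le(1+k)\omega_l$. The discrete Gronwall inequality for $\sup_{l\le L}\varepsilon_l^p/\omega_l$ completes the proof. ∎

## Appendix B: The Dichotomy

From here on, $\mu\ne0$, and constants may also depend on $\mu$ and $\nu$. The sequence $\mathbf x(t)$ is never white. Indeed, a white sequence is an equilibrium of the Lipschitz equation (4), and $\xi$ is not white.

### B.1 The Front

Let $w_k=\Lambda(I_{k+1})$ be the mask of a white sequence. Conditionally on $(a,b)$, the expectation factorizes, so

$$
w_k=\mathbb E_{a,b}\big[\mathbb E_g\Delta(g)\,\big(\mathbb E_ge^{-a\Delta(g)}\big)^k\big].
$$

Since $(a,b)$ has compact support, there are $\alpha\ge1$ and $q<1$ such that

$$
e^{-\alpha}w_k\le w_{k+1}\le q\,w_k. \tag{11}
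$$

At a given depth, put $\Sigma_k=\sum_{i=1}^k(k+1-i)|r_i|$. Define the *front* by

$$
n=\min\{k\ge1:\Sigma_k>1\}.
$$

It is finite because the sequence is not white.

**Lemma B.1.** *At every depth, $\lambda_k$ is nonincreasing in $k$, and the following hold for $1\le m\le n$.*

*(a) $\lambda_m\asymp w_m$.*

*(b) $w_n\le CY$.*

*(c) For every $k_0\ge0$, $\sum_{k=k_0+1}^{k_0+m}r_k^2\le3(1-V)$.*

*(d) For $k\ge m$, $\lambda_k\le Ce^{-cm\ln^2(k/m)}$. Moreover, $\sum_{j\ge1}\lambda_{jm}\le Cw_m$.*

*Proof.* By stationarity, passing from $\lambda_k$ to $\lambda_{k+1}$ inserts a factor $e^{-a\Delta(g_{k+1})}\le1$ into the expectation. This gives monotonicity. Minimality of $n$ gives

$$
\sum_{i=1}^{n-1}|r_i|\le\Sigma_{n-1}\le1,\qquad\Sigma_n=\Sigma_{n-1}+\sum_{i=1}^n|r_i|\le3. \tag{12}
$$

(a) The Gram matrix $G$ of $m+1$ consecutive tokens satisfies $\sum_{i,j}|G_{ij}-I_{ij}|=2\Sigma_m\le6$. Apply Lemma A.1(i).

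(b) By (11), $1/w_i\le q^{n-i}/w_n$ for $i\le n$. The Cauchy–Schwarz inequality and (a) give

$$
1<\Sigma_n^2\le\Big(\sum_{i=1}^nw_ir_i^2\Big)\Big(\sum_{i=1}^n\frac{(n+1-i)^2}{w_i}\Big)\le\frac{CY}{w_n}.
$$

(c) By (12), the Gram matrix of $m$ consecutive tokens has absolute row sums at most $3$, and hence operator norm at most $3$. Let $\hat x_0$ be the projection of $x_0$ onto $\mathcal H_{-1}$. Then $r_k=\langle\hat x_0,x_{-k}\rangle$ for $k\ge1$. The sum is therefore at most $3\|\hat x_0\|^2=3(1-V)$.

(d) Split $k$ consecutive tokens into at most $2k/m$ blocks of length at most $m$. By the same operator norm bound, each block has a sum of norm at most $\sqrt{3m}$. The total sum thus has squared norm at most $12k^2/m$, and Lemma A.1(ii) gives the first claim.

For the second, choose a constant $j_0$ such that $c\ln^2j\ge\alpha+2\ln j$ for $j>j_0$. For these $j$, (11) gives

$$
\lambda_{jm}\le Ce^{-\alpha m}j^{-2}\le Cw_mj^{-2}.
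$$

For $j\le j_0$, use $\lambda_{jm}\le\lambda_m\le Cw_m$. ∎

### B.2 Comparing Two Depths

**Lemma B.2.** *For all $s,t\ge0$,*

$$
\sum_{k\ge1}\lambda_k(s)\,r_k(t)^2\le C\big[Y(t)+(1-V(t))\,Y(s)\big].
$$

*Proof.* Let $m=\min(n(s),n(t))$. By (a) at both depths, the terms with $k\le m$ sum to at most $CY(t)$.

Group the other terms into blocks $jm<k\le(j+1)m$, for $j\ge1$. Monotonicity, (c) at depth $t$, and (d) at depth $s$ give

$$
\sum_{k>m}\lambda_k(s)r_k(t)^2\le3(1-V(t))\sum_{j\ge1}\lambda_{jm}(s)\le C(1-V(t))\,w_m .
$$

Since $m$ is one of the two fronts, (b) gives $w_m\le C(Y(s)+Y(t))$. ∎

**Lemma B.3.** *The function $J$ is convex and $2$-Lipschitz on $\ell^1$, and $\inf J=0$.*

*Proof.* Convexity follows from Hölder's inequality, and the Lipschitz bound from (9). Since $e^{\gamma(B)}\xi_0\in\xi_0+\mathcal H_{-1}$, we have $Z\ge V_0$, so $J\ge0$.

By definition, $V_0$ is the infimum of $\int|P(e^{i\theta})|^2d\nu$ over real polynomials with $P(0)=1$. Replacing a factor $1-\zeta z$ with $|\zeta|>1$ by $1-z/\bar\zeta$ divides its modulus on the circle by $|\zeta|$. Doing this for all such factors keeps $P$ real. We may therefore assume that $P$ has no zeros in the open unit disc.

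For $\rho<1$, we then have $P(\rho z)=\exp\sum_{k\ge1}\gamma_kz^k$ with real $\gamma\in\ell^1$. Letting $\rho\uparrow1$ gives $\inf Z\le V_0$. ∎

**Lemma B.4.** *Let $0\le s\le t$, $\eta\in\ell^1$, and $Q=\int_s^tY(u)\,du$. Then*

$$
\mathcal E(t)\le J(\eta)+2\sum_{k\ge1}r_k(t)\big(\gamma_k(s)-\eta_k\big)+C\sqrt{tY(t)\,Q}+C\sqrt{1-V(t)}\;Q. \tag{13}
$$

*Proof.* Convexity and (9) give

$$
\mathcal E(t)\le J(\eta)+2\sum_kr_k(t)(\gamma_k(t)-\eta_k).
$$

Substitute $\gamma_k(t)=\gamma_k(s)+\mu\int_s^t\lambda_k(u)r_k(u)\,du$. By Cauchy–Schwarz and Lemma B.2,

$$
\Big|\sum_k\lambda_k(u)r_k(u)r_k(t)\Big|\le C\sqrt{Y(u)Y(t)}+C\sqrt{1-V(t)}\;Y(u).
$$

Integrate over $u\in[s,t]$, using $\int_s^t\sqrt{Y(u)}\,du\le\sqrt{tQ}$. ∎

### B.3 Proof of Theorem 4.1

By (5), $\mathcal E$ is monotone. We claim that, for either sign of $\mu$, *if $\mathcal E$ is bounded then $\mathcal E(t)\to0$.*

Suppose that $\mathcal E$ is bounded. Then $\int_0^\infty Y\,du<\infty$, so there are $t_i\to\infty$ with $t_iY(t_i)\to0$. For fixed $k$, Lemma A.1(i) bounds $\lambda_k$ below by a positive constant. Hence $r_k(t_i)\to0$ for every $k\ge1$.

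Fix $s$ and $\eta$, and apply (13) at $t=t_i$. The sum tends to zero by dominated convergence, because $\gamma(s)-\eta\in\ell^1$. The third term also tends to zero. Therefore

$$
\lim_{t\to\infty}\mathcal E(t)\le J(\eta)+C\int_s^\infty Y(u)\,du .
$$

Let $s\to\infty$ and take the infimum over $\eta$. The claim follows from Lemma B.3.

If $\mu<0$, then $\mathcal E$ is nonnegative and decreasing, so it tends to $0$. By (5),

$$
\|x_l(t)-e_l\|^2=2\big(1-e^{-\mathcal E(t)/2}\big)\to0. \tag{14}
$$

If $\mu>0$, then $\mathcal E(t)\ge\mathcal E(0)>0$. By the claim, $\mathcal E$ cannot be bounded, so it increases to infinity. ∎

## Appendix C: The Rate in the Innovation Scenario

Assume $\mu<0$. By (14), it suffices to prove Theorem 4.2 with $\mathcal E(t)$ in place of $\|x_l(t)-e_l\|^2$.

**Lemma C.1.** *There is a constant $K$ such that $|\gamma_k(t)|\le Ce^{-c\ln^2k}$ whenever $t\ge3$ and $k\ge K\ln t$.*

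*Proof.* Let $m_0=\lceil\ln t\rceil$. The function $Y$ is integrable. By Lemma B.1(b), the set $\{s:n(s)=m\}$ therefore has measure at most $C/w_m\le Ce^{\alpha m}$. The set $\{s\le t:n(s)\ge m_0\}$ has measure at most $t\le e^{\alpha m_0}$.

Apply Lemma B.1(d) on the first sets for $m<m_0$, and on the last set with $m=m_0$. For $k\ge m_0$ this gives

$$
|\gamma_k(t)|\le|\mu|\int_0^t\lambda_k(s)\,ds\le C\sum_{m=1}^{m_0}\exp\big(\alpha m-cm\ln^2(k/m)\big).
$$

Choose $K$ so that $k\ge K\ln t$ implies $k/m_0\ge e^2$ and $c\ln^2(k/m_0)\ge2\alpha+2$. Then $m\ln^2(k/m)$ increases on $[1,m_0]$, so each exponent is at most $-m-\frac c2\ln^2k$. Sum over $m$. ∎

In particular, for each $\beta>0$,

$$
\sum_{k>m}|\gamma_k(t)|\le Cm^{-\beta-1}\qquad\text{if }t\ge3\text{ and }m\ge K\ln t. \tag{15}
$$

**Proof of Theorem 4.2(2).** Truncate $\gamma(t)$ at $m=\lceil K\ln t\rceil$. Since $J$ is $2$-Lipschitz, (15) gives $\mathcal E(t)\ge\mathcal E_m^*-Cm^{-\beta-1}$. ∎

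**Proof of Theorem 4.2(1).** We first note that a bound on $J(\eta)$ bounds every coefficient of $\eta$. The function $u_\eta$ has mean zero and satisfies $(u_\eta)_+\le fe^{u_\eta}+|\ln f|$. Hence

$$
|\eta_k|\le\int|u_\eta|=2\int(u_\eta)_+\le2Z(\eta)+2\int|\ln f|. \tag{16}
$$

The last integral is finite by the Szegő–Kolmogorov formula, since $V_0>0$.

Let $t$ be large. Since $\int_t^{t^2}Y\,du\le\mathcal E(t)/(2|\mu|)$, there is $t'\in[t,t^2]$ with

$$
t'Y(t')\le C\mathcal E(t)/\ln t .
$$

In particular, $Y(t')\le C/t$. Put $m=\lfloor(\ln t)/(2\alpha)\rfloor$, so that $w_m\ge ct^{-1/2}$. Lemma B.1(b) gives $w_{n(t')}\le C/t$, so $n(t')>m$. Lemma B.1(a) then gives

$$
|r_k(t')|\le Ct^{-1/4}\qquad(1\le k\le m).
$$

Choose $\eta$ supported on $[1,m]$ with $J(\eta)\le Cm^{-\beta}$. By (16), $\|\eta\|_1\le Cm$. Let $s=t^\epsilon$ with $\epsilon=\min(\frac18,\frac1{4\alpha K})$. Then $\|\gamma(s)\|_1\le Cs$ and $m\ge K\ln s$. Using (15) at depth $s$,

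$$
\sum_k|r_k(t')|\,|\gamma_k(s)-\eta_k|\le Ct^{-1/4}(s+m)+Cm^{-\beta-1}\le C(\ln t)^{-\beta}.
$$

Now apply (13) between depths $s$ and $t'$. We have $Q\le C\mathcal E(s)$ and $1-V(t')\le\mathcal E(t)\le\mathcal E(s)$. Therefore

$$
\mathcal E(t^2)\le\mathcal E(t')\le C(\ln t)^{-\beta}+C\big((\ln t)^{-1/2}+\mathcal E(t)^{1/2}\big)\,\mathcal E(t^\epsilon).
$$

By Theorem 4.1, the coefficient of $\mathcal E(t^\epsilon)$ tends to zero. So $\Phi(t)=(\ln t)^\beta\mathcal E(t)$ satisfies

$$
\Phi(t^2)\le C+\tfrac12\Phi(t^\epsilon)
$$

for all large $t$. Since $\Phi$ is continuous on $[1,\infty)$, it is bounded. ∎

**Proof of Theorem 4.2(3).** It suffices to show that $\mathcal E_n^*\asymp1/n$. Since $-\ln|1-e^{i\theta}|=\sum_{k\ge1}k^{-1}\cos k\theta$, the Szegő–Kolmogorov formula gives

$$
J(\eta)=\ln\int e^U,\qquad U=u_\eta+2\delta\sum_{k\ge1}\frac{\cos k\theta}k,\qquad\int U=0 .
$$

For the lower bound, let $\eta$ be supported on $[1,n]$ and put $\psi=\delta\sum_{n<k\le2n}k^{-1}\cos k\theta$. Then $|\psi|<1$, $\int\psi=0$, and $\int U\psi=2\int\psi^2$. Jensen's inequality for the probability density $1+\psi$ gives

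$$
J(\eta)\ge\int(1+\psi)\big(U-\ln(1+\psi)\big)\ge\int U\psi-\int\psi^2\ge\frac{\delta^2}{8n}.
$$

For the upper bound, take $\eta_k=-\delta/k$ for $k\le n$, so that $U=2\delta\sum_{k>n}k^{-1}\cos k\theta$. For $|\theta|\ge1/n$, summation by parts gives $|U|\le C/(n|\theta|)$. For $|\theta|<1/n$, we have $\sum_{k\le n}k^{-1}\cos k\theta=\ln n+O(1)$, so $U=-2\delta\ln(n|\theta|)+O(1)$. Since $2\delta<1$,

$$
J(\eta)\le\int(e^U-1-U)\le C\int_0^{1/n}(n\theta)^{-2\delta}d\theta+C\int_{1/n}^\pi(n\theta)^{-2}d\theta\le\frac Cn .\qquad∎
$$

## Appendix D: Proof of Theorem 4.3

If all $\gamma_k\ge0$, then $e^{u_\gamma}\nu$ has nonnegative Fourier coefficients, so all $r_k\ge0$. The Picard iterates for (4) therefore stay in the nonnegative cone of $\ell^1$, and so does $\gamma(t)$.

Write $e^{u_\gamma}\nu=e^{2\gamma_1\cos\theta}\chi$. The measure $\chi$ also has nonnegative Fourier coefficients $\hat\chi_m$. Let $[\,\cdot\,]$ denote the mean under the probability density proportional to $e^{2\gamma_1\cos\theta}$. The inequality of Ginibre (1970), applied to one plane rotor, states that

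$$
[\cos\theta\cos m\theta]\ge[\cos\theta]\,[\cos m\theta]\qquad(\gamma_1\ge0,\ m\in\mathbb Z).
$$

By Parseval's identity,

$$
r_1=\frac{\sum_m\hat\chi_m[\cos\theta\cos m\theta]}{\sum_m\hat\chi_m[\cos m\theta]}\ge[\cos\theta]=:\phi(\gamma_1).
$$

The function $\phi$ increases strictly from $0$ to $1$. By Lemma A.1(i), $\lambda_1\ge c$, so $\dot\gamma_1\ge c\,\phi(\gamma_1)$. Since $\dot\gamma_1(0)>0$, it follows that $\gamma_1\to\infty$ and $r_1\to1$. The bound $\|x_l-x_{l-k}\|\le k\|x_l-x_{l-1}\|$ then gives $r_k\to1$ for every $k$.

By (7), $\lambda_k(t)\to\lambda_k^\infty$, and

$$
\gamma_k(t)/t\to\mu\lambda_k^\infty,\qquad0\le\gamma_k(t)/t\le Ce^{-c\ln^2k}. \tag{17}
$$

Dominated convergence in $\dot{\mathcal E}=2\mu Y$ completes part 1.

For part 2, let $A_t=\sum_kkP_k$, where the $P_k$ are independent Poisson variables with means $\gamma_k(t)$. Its generating function is $\exp\sum_k\gamma_k(z^k-1)$, a positive multiple of the filter in (4). Its mean is $\sum k\gamma_k$ and its variance is $\sum k^2\gamma_k$. Now apply (17).

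For part 3, the spectral measure at depth $t$ is proportional to $e^{-\Psi_t}\nu$, where

$$
\Psi_t(\theta)=2\sum_k\gamma_k(t)(1-\cos k\theta).
$$

By (17), $\Psi_t(\omega/\sqrt t)\to\kappa\omega^2$. The term $k=1$ gives $\Psi_t(\theta)\ge ct\theta^2$ on $[-\pi,\pi]$ for large $t$. The contribution from outside a fixed neighborhood of $0$ is thus exponentially small. Inside that neighborhood, substitute $\theta=\omega/\sqrt t$ in the numerator and denominator of (9) and multiply both by $t^{1/2-\delta}$. Dominated convergence, with majorant $C|\omega|^{-2\delta}e^{-c\omega^2}$, gives the limit. ∎

## Appendix E: Proof of Theorem 4.4

Write $z_l(t)=R(t)\,x_l(\tau(t))$ with $\|x_l\|=1$, $R(0)=1$ and $\tau(0)=0$. Let $\lambda_0=\Lambda_{ll}$. By Jensen's inequality, $\lambda_0\ge\bar\Delta$.

*Pre-normalization.* Separating the radial and tangential parts gives

$$
\dot R=\mu(\lambda_0+Y),\qquad\dot\tau=1/R,
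$$

where $\mathbf x$ solves (3) in the variable $\tau$. We have $\bar\Delta\le\lambda_0+Y\le C$. If $\mu>0$, then $R\asymp1+t$. If $\mu<0$, then $R\asymp t_*-t$ for some finite $t_*$. In both cases $\tau\to\infty$, and Theorem 4.1 applies.

*No normalization.* Now

$$
\dot R=\mu R^3(\lambda_0+Y),\qquad\dot\tau=R^2 .
$$

Equations (4) and (5) hold in the variable $\tau$, with the mask evaluated at the Gram matrix $R^2G$. By Lemma A.1, used with a larger $\sigma$ if $R>1$, the system for $(R,\gamma)$ has a unique solution for as long as $R$ stays bounded. If $\mu>0$, then $\dot R\ge\mu\bar\Delta R^3$, so $R$ blows up in finite time.

Let $\mu<0$. Then $R^2\asymp1/(1+t)$, so $\tau\to\infty$. Regard all quantities as functions of $\tau$. Then $R$ is decreasing and $R(\tau)\le e^{-|\mu|\bar\Delta\tau}$.

For $1\le k\le1/R$, the absolute values of the entries of $R^2G$ sum to at most $4$. By Lemma A.1(i), $\lambda_k$ is then comparable to the mask of the zero matrix. So for $s\le\tau$ and $k\le1/R(s)$, we have $\lambda_k(s)\le C\lambda_k(\tau)$. By (7), $\sum_{k>1/R(s)}\lambda_k(s)\le CR(s)^2$. In place of Lemma B.2 we obtain

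$$
\sum_k\lambda_k(s)r_k(\tau)^2\le C\big(Y(\tau)+R(s)^2\big)\qquad(s\le\tau).
$$

Hence (13) holds with its last term replaced by $C\int_s^\infty\sqrt{Y(u)}\,R(u)\,du$. This tends to zero as $s\to\infty$, because $Y$ and $R^2$ are integrable. The argument of Appendix B.3 then gives $x_l\to e_l$.

It follows that $Y\to0$ and $\lambda_0\to\bar\Delta$. In the original time variable, $\frac d{dt}R^{-2}\to2|\mu|\bar\Delta$, and therefore $\sqrt{2|\mu|\bar\Delta t}\;z_l(t)\to e_l$. ∎
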